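# Set-valued Data Publication with Local Privacy: Tight Bounds on the Price of Domain Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Services that collect sets of URLs or apps seldom know in advance which items will occur. The wheel mechanism of Wang et al. suits this situation. It satisfies ε-local differential privacy (LDP) without referring to the item domain, and its mean squared error is order-optimal for ε = O(1). We determine how far these two properties can be combined at larger budgets.

We consider non-interactive protocols, sets of exactly m items, budgets ε ≥ 1 and domains of d ≥ 2m items. The *price* of a domain-independent protocol is the worst ratio, over d and as the number of i.i.d. users grows, of its error to the minimax error with a known domain. We prove that the least price is ln min{m, ε} ± O(1). A *harmonic wheel* attains it, using ideal hash functions as the wheel does. If the server averages fixed unbiased estimates, as the wheel's server does, the least price is Θ(min{m, ε}). For empirical frequencies with m and d fixed, domain independence slows the decay of the error from $O(e^{-\epsilon})$ to $\Theta(e^{-\epsilon/2})$.

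## 1. INTRODUCTION

Browsing histories, installed apps and typed words are all sets of items. Under LDP, each of n users randomizes her set on her own device, and a server estimates the frequency of each item. The software on the device is often fixed before anyone knows whether a hundred items or a billion will be in use. One would like a single randomizer that is accurate in every case.

Wang et al. [1] gave such a randomizer, the wheel mechanism. For ε = O(1), it has the optimal error $\Theta(md/(n\epsilon^2))$ although neither the user nor the per-item estimator uses d. Larger budgets are natural for sets, since one ε covers all m items. This paper asks whether domain independence is still free there.

### 1.1 Existing Approaches

For categorical data (m = 1), local hashing [2] matches the minimax rate [3] for all d at once. Hashing for open alphabets is also studied in [4]. Later hash-based mechanisms for sparse vectors [5, 6] have matching or nearly matching lower bounds when ε = O(1).

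The closest results for large budgets assume a known domain. Barnes, Chen and Özgür [7] study product distributions with expected set size at most $m\le d^{1-\delta}$. For large n, they obtain the rate $md/(ne^\epsilon)$ when $1\le\epsilon\le\ln(d/m)$, and $m^2\ln d/(n\epsilon)$ when $20\ln d\le\epsilon\le m\ln d$. Acharya, Liu and Sun [8] treat m i.i.d. samples per user and split the budget into about $\epsilon/\ln(d/m)$ parts. Both papers bound the error at one domain size at a time, so neither excludes a randomizer that is optimal at all sizes.

Logarithmic losses are known in sparse estimation, where the support must be found [9, 10], and in adaptation to smoothness under communication or privacy constraints [11, 12]. Our lower bounds hold even when the server is given the support. We know of no earlier bound on the cost of domain independence for sets.

### 1.2 Our Contributions

Table 1: Price over all d ≥ 2m (non-interactive protocols, ε ≥ 1, n → ∞).

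| protocols | lower bound | upper bound | attained by |
|---|---|---|---|
| averaging | Ω(min{m, ε}) | O(min{m, ε}) | wheel [1] |
| all | ln min{m, ε} − O(1) | ln min{m, ε} + O(1) | harmonic wheel |

In this setting, our results are as follows.

- We prove a finite-sample inequality by which the accuracies at different domain sizes all draw on the same budget ε (Theorem 1).
- We establish Table 1 (Theorems 2–4). Its lower bounds use domains of up to $me^\epsilon$ items. We also find both prices when d is restricted to any range [2m, N].
- We show that, as n → ∞, every domain-independent protocol is matched at all d simultaneously, up to a universal constant, by a mixture of wheels (Theorem 5).
- For empirical frequencies, every n, and fixed m and d, we show that the best exponent of the error is ε/2 (Theorem 6).

The constants in Table 1 are large and not optimized, so the table describes growth in min{m, ε}. The price is bounded when ε or m is bounded, in agreement with [1, 2].

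The main step is to hide the user's set in a growing chain of random domains. This resembles the area theorem of coding theory [13] and the I-MMSE relation [14]. We pass from Fisher information to risk as in [7, 15], and split budgets as in [8]. Harmonic allocations are familiar from best-arm identification [16].

Section 2 sets up the model, and Section 3 proves the lower bounds. Section 4 presents the harmonic wheel. Section 5 treats empirical frequencies, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, ε ≥ 1 and d ≥ 2m. The letters c and C denote positive universal constants, and information is measured in nats.

Table 2: Notation.

| Notation | Meaning |
|---|---|
| $K$ | $\lfloor\min\{m,\epsilon\}\rfloor$ |
| $L,\ b$ | $\ln(d/m)$ and $L+6\sqrt L$ |
| $k(d)$ | $\min\{K,\lfloor\epsilon/b\rfloor\}$, with $k(\infty)=0$ |
| $\tau(d)$ | $\min\{1,me^\epsilon/d\}$ |
| $N$ | largest domain size considered, $2m\le N\le\infty$ |
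| $k_0$ | $\max\{1,k(N)\}$ |
| $T,\ H$ | $\min\{\epsilon,\ln(N/m)\}$ and $\ln\max\{1,KT/\epsilon\}$ |
| $\psi(u)$ | $\ln u-1+1/u$, for $u\ge1$ |

Note that $H=\ln K$ when $N\ge me^\epsilon$. The function ψ is increasing. Since $\psi(e^t)$ is convex in t and vanishes at 0, and $\psi(2)>0.19$, we have $\psi(u)\ge\frac14\ln u$ for $u\ge2$. Also $L\ge\ln2$ gives $b\le9L$, and hence

$$\max\{1,k(d)\}\ge\min\{K,\epsilon/(18L)\},\qquad K/k_0\le18e^H. \tag{1}$$

### 2.1 Domain-independent Protocols

Items come from a countably infinite universe $\mathcal U$. A *domain* is a set $\mathcal X\subset\mathcal U$ of d items, and $\mathcal X^m$ is the family of its m-subsets. We identify sets with their indicator vectors. A randomizer Q is ε-LDP if $Q(E\mid x)\le e^\epsilon Q(E\mid x')$ for all inputs x, x′ and events E. Hash seeds are part of the report.

**Definition 1 (Domain independence).** A domain-independent protocol specifies, for each n, ε-LDP randomizers $Q^1,\dots,Q^n$ on the m-subsets of $\mathcal U$. They may be selected by shared randomness known to the server, but they depend neither on $\mathcal X$ nor on other reports. User j sends $z^j\sim Q^j(\cdot\mid x^j)$. The server's estimator is arbitrary and may depend on $\mathcal X$.

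**Definition 2 (Averaging).** Such a protocol is *averaging* if all users run one fixed Q and the server outputs $\hat\theta_i=\frac1n\sum_jY_i(z^j)$. Here the $Y_i$ are fixed functions, not depending on $\mathcal X$, with $\mathbb E[Y_i\mid x]=x_i$.

### 2.2 Distribution Estimation Framework

The users' sets are i.i.d. from a distribution P on $\mathcal X^m$, and $\theta=\mathbb E_Px$. The risk and the *efficiency* of a protocol are

$$R_n(d)=\sup_{|\mathcal X|=d}\ \sup_P\ \mathbb E\sum_{i\in\mathcal X}(\hat\theta_i-\theta_i)^2,\qquad \kappa(d)=\liminf_{n\to\infty}\frac{m^2}{nR_n(d)}.$$

Revealing k random items of each set without privacy gives error about $m^2/(nk)$. Thus κ counts the items that a report is worth.

Define $\kappa^*(d)$ in the same way from the minimax risk with a known domain, allowing shared randomness and sequential interaction. The *price* of a domain-independent protocol is

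$$\Lambda_N=\sup_{2m\le d\le N}\kappa^*(d)/\kappa(d)\ \ge\ 1.$$

### 2.3 The Wheel and Its Repetitions

A wheel [1] has a budget a and an arc length p, with $\lambda=mp<1$. An ideal hash function gives each item an independent uniform arc of length p on a circle of length 1. Put $\Omega=\lambda e^a+1-\lambda$. The user reports a point z whose density is $e^a/\Omega$ on the union of her arcs and constant elsewhere. This density lies in $[1/\Omega,e^a/\Omega]$, so the wheel is a-LDP.

Item i's arc contains z with probability $p+x_i\Delta/m$, where

$$\Delta=\lambda e^a/\Omega-\lambda=\lambda(1-\lambda)(e^a-1)/\Omega.$$

Hence $Y_i=\frac m\Delta(\mathbf 1[z\in\text{arc of }i]-p)$ has conditional mean $x_i$ and conditional variance at most $m(x_i/\Delta+\lambda/\Delta^2)$.

We use K + 1 averaging protocols, called *levels*.

- **Level 0** is the mechanism of [1], with $a=\epsilon$ and $p=1/(2m-1+me^\epsilon)$.
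- **Level k**, for 1 ≤ k ≤ K, runs k independent wheels with $a=\epsilon/k$ and $\lambda=ae^{-a}$, and averages their estimates.

Each level is ε-LDP by composition. At level k, one user's estimate of $\theta_i$ has variance at most $v_k(\theta_i)$, where

$$v_k(u)=u+\frac m{\max\{k,1\}}\Big(\frac u\Delta+\frac\lambda{\Delta^2}\Big).$$

Since $\sum_i\theta_i=m$, we have $\sum_{i\in\mathcal X}v_k(\theta_i)=m^2/\kappa_k(d)$, where

$$\frac1{\kappa_k(d)}=\frac1m+\frac1{\max\{k,1\}}\Big(\frac1\Delta+\frac{\lambda e^L}{\Delta^2}\Big).$$

In particular, $\kappa^*(d)\ge\kappa_k(d)$ for every k.

**Lemma 1.** *We have $\kappa_0(d)\ge\tau(d)/60$, and $\kappa_k(d)\ge k/(1+50k/K)$ for $1\le k\le k(d)$.*

*Proof.* At level 0, $\lambda\le e^{-\epsilon}$ and $\Delta\ge\frac{e^\epsilon}{2e^\epsilon+1}-\frac1{e^\epsilon+1}\ge\frac17$. So $1/\kappa_0\le8+49e^{L-\epsilon}\le60/\tau(d)$.

At level k ≥ 1 we have $a\ge1$ and

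$$\Delta\ge\frac a{a+1}(1-ae^{-a})(1-e^{-a})\ge\max\{1/6,\ 1-2/a\},$$

so $1/\Delta\le1+12/a$. If $k\le k(d)$, then $a\ge b\ge2$. Moreover $b\le1+3\sqrt L+\frac92L\le e^{3\sqrt L}$. Therefore $a^2e^{-a}\le b^2e^{-b}\le e^{-L}$, that is, $\lambda e^L\le1/a$. It follows that $k/\kappa_k\le k/m+1+48/a\le1+50k/K$. □

Lemma 1 and (1) give

$$\kappa^*(d)\ge cK/\max\{1,L\}\qquad\text{whenever }L\le\epsilon. \tag{2}$$

## 3. TIGHT LOWER BOUNDS

### 3.1 Information in nested domains

Fix a domain $\mathcal X$. Let $\rho=1-m/d$ and $\bar x=x-\frac md\mathbf 1\in\mathbb R^{\mathcal X}$, so that $\|\bar x\|_2^2=m\rho$ and $\|\bar x\|_1=2m\rho$. For x uniform on $\mathcal X^m$ and $z\sim Q(\cdot\mid x)$, define

$$\xi(z)=\mathbb E[\bar x\mid z],\qquad G(Q,\mathcal X)=\rho^{-2}\,\mathbb E\|\xi(z)\|_2^2.$$

Now order a finite set of items uniformly at random, and let $D_d$ consist of the first d items. Give the user the set $x=D_m$. For every d, this set is uniform among the m-subsets of $D_d$. So one report serves all domain sizes.

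**Lemma 2.** *For $m\le d'<d$,*

$$I(D_{d'};z)-I(D_d;z)\ \ge\ \psi(d/d')\ \mathbb E\,G(Q,D_d).$$

*Proof.* The proof has three steps.

1. *Condition on the larger domain.* Given $D_{d'}$, the report is independent of $D_d$. So the left side equals $I(D_{d'};z\mid D_d)=\mathbb E\,\mathrm{KL}(\nu\|U)$. Here ν is the law of $D_{d'}$ given $(D_d,z)$, and U is uniform on the d′-subsets of $D_d$.

   Fix $(D_d,z)$. Let $\gamma=d'/d$ and $q_i=\nu(i\in D_{d'})$. Given $D_m$ as well, the set $D_{d'}\setminus D_m$ is a uniform (d′ − m)-subset of $D_d\setminus D_m$. Hence
$$q_i=\Big(\frac md+\xi_i\Big)+\Big(1-\frac md-\xi_i\Big)\frac{d'-m}{d-m}=\gamma+\frac{1-\gamma}\rho\,\xi_i.$$

2. *Reduce to marginals.* Put $W(S)=\prod_{i\in S}(q_i/\gamma)$. The numbers $q_i/\gamma$ average to 1, so Maclaurin's inequality gives $\mathbb E_UW\le1$. By Jensen's inequality,
$$\mathrm{KL}(\nu\|U)\ge\mathbb E_\nu\ln W-\ln\mathbb E_UW\ge\sum_iq_i\ln\frac{q_i}\gamma=\sum_i\phi(q_i),$$
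   where $\phi(q)=q\ln(q/\gamma)-q+\gamma$.

3. *Compare with a square.* Taylor's formula gives
$$\phi(q)=(q-\gamma)^2\int_0^1\frac{1-u}{\gamma+u(q-\gamma)}\,du.$$
   The integral decreases in q, and $q_i\le1$. Thus
$$\phi(q_i)\ge\frac{(q_i-\gamma)^2}{(1-\gamma)^2}\,\phi(1)=\frac{\xi_i^2}{\rho^2}\,\psi(d/d').$$

Sum over i and take expectations. □

Under ε-LDP, $Q(\cdot\mid x)$ is at most $e^\epsilon$ times the marginal law of z. Hence $I(D_m;z)\le\epsilon$.

### 3.2 Minimax risks for a known domain

The next lemma is a form of the van Trees inequality [15].

**Lemma 3.** *For each domain $\mathcal X$ and each $\eta\in(0,1)$, there is a prior on P with the following property. Suppose that sequentially chosen randomizers satisfy $\sum_jG(Q^j,\mathcal X)\le ng$ for every history. Then every estimator has Bayes risk at least*

$$\frac{m^2}{ng/(1-\eta)+40dm^2/\eta^2}.$$

*Proof.* Let $\delta=\eta/(2m\rho)$. Draw $t\in[-\delta,\delta]^{\mathcal X}$ with density $\prod_i\delta^{-1}\cos^2(\pi t_i/(2\delta))$, whose Fisher information has trace $d\pi^2/\delta^2$. Set

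$$P_t(x)=(1+\langle t,\bar x\rangle)\Big/\binom dm.$$

This is a distribution, because $|\langle t,\bar x\rangle|\le\eta$ and $\bar x$ has mean zero under $P_0$. Its mean is $\theta(t)=\frac md\mathbf 1+\mathbb E_0[\bar x\bar x^\top]t$, which has divergence mρ.

Given the history, a report has density $1+\langle t,\xi(z)\rangle\ge1-\eta$ relative to its law at t = 0. Its Fisher information therefore has trace at most $\rho^2G(Q^j,\mathcal X)/(1-\eta)$.

Let V be the gradient in t of the joint log-density of t and the reports. The scores of the prior and of the successive reports are orthogonal, so

$$\mathbb E\|V\|_2^2\le\rho^2\big(ng/(1-\eta)+4\pi^2dm^2/\eta^2\big).$$

The prior vanishes on the boundary, so integration by parts gives $\mathbb E\langle\hat\theta-\theta(t),V\rangle=m\rho$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 4.** *Let $\bar\kappa(d)=\min\{2m,\ \epsilon/\psi(d/m),\ 4me^\epsilon/d\}$. Every ε-LDP randomizer has $G(Q,\mathcal X)\le\bar\kappa(d)$. Consequently,*

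$$\kappa^*(d)\le\bar\kappa(d)\le11K\tau(d).$$

*Proof.* The first term follows from $\|\xi\|_2^2\le m\rho$ and $\rho\ge1/2$. The second is Lemma 2 for an ordering of $\mathcal X$, with d′ = m.

For the third we argue as in [7]. The largest eigenvalue of $\mathbb E[\bar x\bar x^\top]$ is $m\rho/(d-1)\le m/d$. The posterior of x is at most $e^\epsilon$ times its prior. So for every unit vector u,

$$\langle u,\xi(z)\rangle^2\le\mathbb E[\langle u,\bar x\rangle^2\mid z]\le e^\epsilon m/d.$$

To bound $\kappa^*$, apply Lemma 3 conditionally on the shared randomness, let n → ∞, and then let η → 0. The last inequality uses $\psi(2)>0.19$ and $\min\{m,\epsilon\}\le2K$. □

### 3.3 Lower bounds for domain-independent protocols

**Theorem 1 (One budget for all domain sizes).** *Let $m=d_0<d_1<\dots<d_\ell$ be integers with $d_1\ge2m$. Every domain-independent protocol satisfies, for all n and all $\eta\in(0,1)$,*

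$$\sum_{l=1}^\ell\psi\Big(\frac{d_l}{d_{l-1}}\Big)\Big(\frac{m^2}{nR_n(d_l)}-\frac{40d_lm^2}{\eta^2n}\Big)\le\frac\epsilon{1-\eta}.$$

*In particular,*

$$\sum_{l=1}^\ell\psi(d_l/d_{l-1})\,\kappa(d_l)\le\epsilon. \tag{3}$$

*Proof.* Order any $d_\ell$ items at random. Let $g_l$ be the expectation of $\frac1n\sum_jG(Q^j,D_{d_l})$ over the ordering and the shared randomness. The randomizers are the same for every l, so Lemma 2 telescopes to

$$\sum_l\psi(d_l/d_{l-1})\,g_l\le\epsilon.$$

Apply Lemma 3 conditionally on $D_{d_l}$ and the shared randomness. Its bound is convex in g, so Jensen's inequality gives

$$\frac{m^2}{nR_n(d_l)}\le\frac{g_l}{1-\eta}+\frac{40d_lm^2}{\eta^2n}.$$

These two displays prove the first claim. For (3), let n → ∞ and then η → 0. □

Privacy entered only through $I(D_m;z)\le\epsilon$. So Theorem 1 also holds for non-private reports of at most ε/ln 2 bits.

By Lemmas 1 and 4, $\kappa^*(d)\sim\epsilon/L$ when $1\ll L\ll\epsilon\ll mL$. Inequality (3) says roughly that the integral of κ over L is at most ε, and the curve ε/L exceeds this by a logarithmic factor. The next theorem makes that precise.

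**Theorem 2.** *Every domain-independent protocol has $\Lambda_N\ge H-C$. In particular, $\Lambda_\infty\ge\ln\min\{m,\epsilon\}-O(1)$.*

*Proof.* We may assume $KT/\epsilon>4$. Put $\beta=\epsilon/\ln2$, $l_0=\lceil\sqrt{\beta/K}\rceil$ and $l_1=\lfloor\sqrt{T/\ln2}\rfloor$. Since $l_0\le2\sqrt{\beta/K}$,

$$\big((l_1+1)/l_0\big)^2\ge KT/(4\epsilon)>1. \tag{4}$$

Use the chain consisting of m and the sizes $d_l=m2^{l^2}\le N$, for $l_0\le l\le l_1$. The ratio of $d_l$ to its predecessor is at least $2^{2l-1}$. So its coefficient in (3) is at least $2l\ln2\,(1-2/l)$.

At $d=d_l$, put $u=\epsilon/L=\beta/l^2\le K$. Then $u(1-8/l)\le\epsilon/b\le u$, and $k(d_l)=\lfloor\epsilon/b\rfloor$. Lemma 1 gives

$$\kappa^*(d_l)\ge k(d_l)-\frac{50k(d_l)^2}K\ge u\Big(1-\frac8l-\frac1u-\frac{50u}K\Big).$$

The coefficient and $\kappa^*$ are both nonnegative, and $(1-s)_+(1-t)_+\ge1-s-t$ for $s,t\ge0$. Substituting $\kappa\ge\kappa^*/\Lambda_N$ in (3) therefore yields

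$$\Lambda_N\ge\sum_{l=l_0}^{l_1}\frac2l\Big(1-\frac{10}l-\frac{l^2}\beta-\frac{50\beta}{Kl^2}\Big).$$

By (4), $\sum2/l\ge H-\ln4$. The three subtracted sums are at most 33, 2 and 150, where we use $l_1^2\le\beta$ and $\beta/K\le l_0^2$. □

Averaging protocols pay exponentially more, because their error on a random domain is essentially affine in d.

**Theorem 3.** *Every averaging protocol has $\Lambda_N\ge ce^H$, and level k(N) has $\Lambda_N\le Ce^H$. In particular, the wheel of [1] has $\Lambda_\infty=\Theta(\min\{m,\epsilon\})$, which is order-optimal among averaging protocols.*

*Proof.* For d ≤ N, level k(N) has efficiency at least $k_0\tau(d)/60$ by Lemma 1. Lemma 4 and (1) then give the upper bound.

For the lower bound we may assume T ≥ 4, since otherwise $e^H\le4$. We may also assume $\Lambda_N<\infty$. Let $d_1=2m$, $d_2=\lceil me^{T/2}\rceil$ and $d_3=\lfloor me^T\rfloor\le N$. Order $d_3$ items at random, let $x=D_m$, and put

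$$A(d)=\mathbb E\sum_{i\in D_d}Y_i(z)^2.$$

Given $(D_m,z)$, all later items in the ordering have the same law. So A is affine and nonnegative, which gives

$$A(d_2)\le A(d_1)+\frac{d_2}{d_3}A(d_3)\le A(d_1)+2e^{-T/2}A(d_3).$$

Given $D_d$, each $Y_i$ with $i\in D_d$ has mean m/d. Thus $A(d)\le m^2/\kappa(d)+m$, which by (2) is at most $C\Lambda_Nm^2\max\{1,L\}/K$. As $Te^{-T/2}\le1$, we obtain $A(d_2)\le3C\Lambda_Nm^2/K$.

On the domain $D_{d_2}$, unbiasedness gives $m\rho=\mathbb E\langle Y,\bar x\rangle=\mathbb E\langle Y,\xi\rangle$. By the Cauchy–Schwarz inequality and Lemma 4,

$$A(d_2)\ge m^2\psi(d_2/m)/\epsilon\ge m^2T/(4\epsilon).$$

Hence $\Lambda_N\ge cKT/\epsilon$. Together with $\Lambda_N\ge1$, this proves the claim. □

## 4. THE HARMONIC WHEEL

By Theorem 3, matching Theorem 2 requires more than averaging. We let the server weight the levels separately for each item. Rare items then rely on the few precise wheels of the low levels, while frequent items also use the many coarse wheels of the high levels.

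### 4.1 User-side randomization

A *mixture of wheels* is given by weights $w_0,\dots,w_K\ge0$ with sum Z > 0. Levels of weight zero are omitted from all sums below.

**Algorithm 1 (Randomization).**

1. Assign $\lfloor\sqrt n\rfloor$ *pilot* users to level 0.
2. Split the other users, independently of their data, into groups of sizes $n_k$ with $n_k/n\to w_k/Z$. Assign group k to level k.
3. Each user runs her level and sends its report.

All users report simultaneously. Each runs at most K wheels and satisfies ε-LDP.

### 4.2 Server-side distribution estimation

**Algorithm 2 (Estimation of item i).**

1. Compute the pilot users' estimate of $\theta_i$ and clip it to [0, 1]. Call it $\tilde\theta_i$.
2. Compute each group's estimate $\hat\theta_i^{(k)}$.
3. Output $\hat\theta_i=\sum_k\omega_k(\tilde\theta_i)\hat\theta_i^{(k)}$, where $\omega_k(u)\propto w_k/v_k(u)$ and $\sum_k\omega_k(u)=1$.

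The algorithm uses neither $\mathcal X$ nor d, so items can be queried on demand as in [1].

**Lemma 5.** *The estimator is unbiased once all groups are nonempty, and $\kappa(d)\ge\frac1Z\sum_kw_k\kappa_k(d)$ for every d.*

*Proof.* The pilot and the groups are independent. This gives unbiasedness and

$$n\,\mathbb E(\hat\theta_i-\theta_i)^2\le(1+o(1))\,Z\,\mathbb Ef(\tilde\theta_i,\theta_i),\qquad f(u,t)=\sum_k\frac{\omega_k(u)^2v_k(t)}{w_k}.$$

Each $v_k$ is positive on [0, 1], so f is bounded and uniformly continuous on $[0,1]^2$. Also $\mathbb E(\tilde\theta_i-\theta_i)^2\le v_0(1)/\lfloor\sqrt n\rfloor$. Hence $\mathbb Ef(\tilde\theta_i,\theta_i)=f(\theta_i,\theta_i)+o(1)$, uniformly in P and i.

By the Cauchy–Schwarz inequality, f(t, t) is the minimum of $\sum_k\alpha_k^2v_k(t)/w_k$ over probability vectors α. Using the same vector $\alpha_k\propto w_k\kappa_k(d)$ for all items gives

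$$\sum_{i\in\mathcal X}f(\theta_i,\theta_i)\le\sum_k\frac{\alpha_k^2m^2}{w_k\kappa_k(d)}=\frac{m^2}{\sum_kw_k\kappa_k(d)}.\qquad\square$$

### 4.3 Optimal utility guarantees

The *harmonic wheel* is the mixture constructed in the next proof. Its weights are 1/k, up to corrections of bounded total size.

**Theorem 4.** *The harmonic wheel has $\Lambda_N\le H+C$. Hence the least price of a domain-independent protocol is $H\pm O(1)$. For $N\ge me^\epsilon$, this is $\ln\min\{m,\epsilon\}\pm O(1)$.*

*Proof.* We first show that, for a universal constant B and all d,

$$\bar\kappa(d)\le B\tau(d)+\sum_{k=1}^{k(d)}\big(1+B\sqrt{k/K}\big). \tag{5}$$

The function $\sqrt b\,(b/\psi(e^L)-1)$ is continuous for $L\ge\ln2$ and tends to 6 as L → ∞. So it is at most some constant $c_1$. Writing $y=\epsilon/b$, we get

$$\bar\kappa(d)\le\epsilon/\psi(e^L)\le y+c_1y^{3/2}/\sqrt K.$$

Take $B=5c_1+4$ and $j=k(d)$. If y ≥ 1, then τ(d) = 1, and the right side of (5) is at least $B+j+\frac23Bj^{3/2}/\sqrt K$. There are three cases.

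- If y < 1, then $\bar\kappa(d)\le\min\{1+c_1,\,4me^\epsilon/d\}\le B\tau(d)$.
- If $j=\lfloor y\rfloor\ge1$, then $y\le j+1\le2j$. So $\bar\kappa(d)\le j+1+3c_1j^{3/2}/\sqrt K$.
- Otherwise $j=K<\lfloor y\rfloor\le\lfloor\epsilon\rfloor$. Then K = m, so $\bar\kappa(d)\le2K$.

Each case gives (5). Now set

$$w_0=60B,\qquad w_k=\frac1k\Big(1+B\sqrt{\frac kK}\Big)\Big(1+\frac{50k}K\Big)\quad(1\le k\le K).$$

By Lemma 1 and (5), $\sum_kw_k\kappa_k(d)\ge\bar\kappa(d)$ for all d.

If $k_0>1$, drop levels $1,\dots,k_0-1$ and add $51(1+B)$ to $w_{k_0}$. The dropped terms of (5) total at most $(1+B)k_0$. Every d ≤ N has $k(d)\ge k_0$, so the added weight contributes at least that much.

Lemmas 4 and 5 now give $\Lambda_N\le Z$. The displayed weights satisfy $w_k\le1/k+C/\sqrt{kK}$ for k ≥ 1. So $Z\le\ln(K/k_0)+O(1)\le H+O(1)$ by (1). Theorem 2 supplies the matching lower bound. □

For example, when $\ln(N/m)\le\epsilon\le m$, the least price is $\ln\ln(N/m)\pm O(1)$. For averaging protocols it is $\Theta(\ln(N/m))$.

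A designer may care about some domain sizes more than others. Mixtures of wheels suffice for any such preference.

**Theorem 5.** *For every domain-independent protocol with efficiency κ, there is a mixture of wheels whose efficiency is at least $c\,\kappa(d)$ for all $d\ge2m$.*

*Proof.* For s ≥ 0, let $J_s=\{d:2^s\le\log_2(d/m)<2^{s+1}\}$, and let $d_s$ maximize κ on $J_s$. Apply (3) to the $d_s$ with even s, and separately to those with odd s. In either chain, the ratio of $d_s$ to its predecessor is at least $\max\{2,2^{2^{s-1}}\}$, so its coefficient is at least $2^s/12$. Therefore

$$\sum_s2^s\kappa(d_s)\le24\epsilon.$$

Let $j_s=\min_{d\in J_s}k(d)$. Start with $w_0=w_K=1$ and all other weights zero. For each s with $1\le j_s<K$, add $\kappa(d_s)/j_s$ to $w_{j_s}$. For these s, (1) gives $j_s\ge\epsilon/(25\cdot2^s)$, so Z ≤ 602.

Fix $d\in J_s$ and apply Lemmas 1 and 4.

- If $1\le j_s<K$, then $w_{j_s}\kappa_{j_s}(d)\ge\kappa(d_s)/51\ge\kappa(d)/51$.
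- If $j_s=K$, then $\kappa_K(d)\ge K/51$, while $\kappa(d)\le11K$.
- If $j_s=0$, then $\epsilon<18L$, because L varies by a factor of at most 2 on $J_s$. So $\kappa(d)\le\min\{4\epsilon/L,\,4me^\epsilon/d\}\le72\tau(d)$, while $\kappa_0(d)\ge\tau(d)/60$.

Lemma 5 completes the proof. □

## 5. EMPIRICAL FREQUENCIES

Wang et al. [1] also measure error against the empirical frequencies $\frac1n\sum_jx^j$. Let $\bar R_n(d)$ be this mean squared error, maximized over domains of size d and over data sets. It contains no sampling error, so it can vanish as ε grows.

**Theorem 6.** *Let $s=e^{\epsilon/2}$. For all n and all $d\ge2m$:*

1. *Every domain-independent protocol has $\bar R_n(d)\ge\dfrac m{n(s+1)}$.*
2. *One domain-independent protocol, whose server uses $\mathcal X$, has $\bar R_n(d)\le\dbinom dm\dfrac{ms}{n(s-1)^2}$.*
3. *With a known domain and $e^\epsilon\ge\binom dm+1$, error at most $8m\binom dme^{-\epsilon}/n$ is attainable.*

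*Proof.* (1) We average over pairs, as in the Plotkin bound. Fix M disjoint m-sets, and let x and x′ be independent uniform choices among them. Condition on the shared randomness, and let $f_x$ be the density of one user's report on input x.

For almost every z, the M values $f_x(z)$ can be rescaled to lie in $[1,s^2]$. Let F and F′ be the rescaled values at x and x′, and let $\mu=\mathbb EF$. Then

$$\mathbb E\min\{F,F'\}=1+\int_1^{s^2}\mathbb P[F>u]^2du\ \ge\ 1+\frac{(\mu-1)^2}{s^2-1}\ \ge\ \frac{2\mu}{s+1}.$$

The last step is equivalent to $(\mu-s)^2\ge0$. Undoing the scaling, integrating over z and removing the event x = x′ gives

$$\mathbb E\Big[\int\min\{f_x,f_{x'}\}\ \Big|\ x\ne x'\Big]\ge\frac2{s+1}-\frac1M.$$

Draw such a pair x ≠ x′, reveal it to the server, and choose a domain containing both sets. Each user holds x or x′ according to an independent fair coin. The coins remain independent given the reports. The expected posterior variance of a coin is

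$$\int\frac{f_xf_{x'}}{2(f_x+f_{x'})}\ge\frac14\int\min\{f_x,f_{x'}\}.$$

The frequency of each of the 2m items is the mean of the coins or its complement. So the Bayes risk is at least $\frac m{2n}\big(\frac2{s+1}-\frac1M\big)$. Let M → ∞.

(2) Treat each m-set as a single item, and run the categorical wheel with budget ε and $p=1/(s+1)$. The true set's arc contains z with probability 1 − p. Every other set's arc contains it independently with probability p. The unbiased estimates $Y_S$ of $\mathbf 1[x=S]$ are thus independent, each with variance $s/(s-1)^2$. Estimate x by $\sum_{S\in\mathcal X^m}Y_S\mathbf 1_S$ and average over users.

(3) Use randomized response on $\mathcal X^m$. The report z equals x with probability $\gamma=(e^\epsilon-1)/(e^\epsilon-1+\binom dm)\ge\frac12$, and is uniform otherwise. The estimate $(z-(1-\gamma)\frac md\mathbf 1)/\gamma$ is unbiased. Its total variance is at most $\mathbb E\|z-x\|_2^2/\gamma^2\le8m(1-\gamma)\le8m\binom dme^{-\epsilon}$. □

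This gap is visible at ordinary budgets. For m = 1, d = 2 and ε = 3, randomized response has error $2e^\epsilon/(n(e^\epsilon-1)^2)<0.111/n$. Every domain-independent protocol has error above $0.182/n$.

## 6. CONCLUSION

The wheel mechanism is both domain-independent and order-optimal at bounded budgets. No non-interactive mechanism keeps both properties at all domain sizes once m and ε both grow. As n → ∞, the unavoidable loss is a factor of ln min{m, ε} ± O(1), and it rises to Θ(min{m, ε}) for averaging protocols. The wheel remains a sufficient building block: its mixtures attain the optimal price up to an additive constant, and match every achievable asymptotic error curve up to a constant factor.
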